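# Necessary and sufficient stepsize conditions for Wang's split common fixed point algorithm for demicontractive operators with a gauge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's algorithm for the split common fixed point problem uses positive stepsizes that are fixed in advance, without knowledge of the operator norm. We study it for consistent problems in Hilbert spaces under the usual demiclosedness assumption. The operators are demicontractive with a gauge, which means that their coefficient may tend to 1 as the residual tends to 0. For every gauge, with any prescribed modulus of continuity or with none, we determine exactly which stepsize sequences give weak convergence to a solution for all such problems.

*Mathematics Subject Classification.* 47J25, 47H09, 65J15.

*Key words and phrases.* Split common fixed point, demicontractive operator, gauge, modulus of continuity, stepsize, weak convergence.

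## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A\colon H_1\to H_2$ be bounded and linear, with adjoint $A^*$. Given $S\colon H_1\to H_1$ and $T\colon H_2\to H_2$, the split common fixed point problem of Censor and Segal [2] asks for a point $z$ with

$$z\in \operatorname{Fix}(S)\quad\text{and}\quad Az\in \operatorname{Fix}(T). \tag{1.1}$$

Its solution set is denoted by $\Omega$. When $S$ and $T$ are metric projections, (1.1) is the split feasibility problem. Early methods [2, 10] need a bound on $\|A\|$. Wang [13] avoided this requirement by the following scheme.

**Algorithm 1.1.** Fix positive numbers $\rho_n$ and a point $x_0\in H_1$. For $n\ge0$, compute

$$y_n=x_n-Sx_n+A^*(I-T)Ax_n,\qquad x_{n+1}=x_n-\rho_ny_n. \tag{1.2}$$

We omit the stopping test $y_n=0$, since the sequence is constant once it is met.

Wang proved weak convergence for firmly nonexpansive operators and doubted that the result extends to directed operators. Yao, Yao, Liou and Postolache obtained an extension under a Lipschitz condition.

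**Theorem 1.1** ([16, Theorem 3.2]). *Let $S$ and $T$ be demicontractive and Lipschitz continuous, let $I-S$ and $I-T$ be demiclosed at zero, and let $\Omega\ne\emptyset$. If*

$$\sum_n\rho_n=\infty\quad\text{and}\quad\sum_n\rho_n^2<\infty, \tag{1.3}$$

*then $\{x_n\}$ converges weakly to $z^*=\lim_n\operatorname{proj}_\Omega x_n\in\Omega$.*

Cui, Ceng and Wang [4] also treat Lipschitz demicontractive operators. Other work changes the method. There are cyclic schemes that need no continuity [14], stepsizes computed from the current iterate [5, 7], and schemes with additional evaluations for quasi-pseudocontractive operators [15]. The stepsize conditions in these results are sufficient conditions.

**Remark 1.1.** Theorem 1.1 combines demicontractivity, Lipschitz continuity and square summability. It does not tell how much of each is needed, or whether one can be traded for another.

The purpose of this paper is to determine this trade-off for Algorithm 1.1, keeping demiclosedness and $\Omega\neq\emptyset$. We replace the demicontractivity constant by a nondecreasing function of the residual, called a gauge. We replace the Lipschitz condition by an arbitrary modulus of continuity, or drop it. Theorem 3.1 gives a necessary and sufficient condition on $\{\rho_n\}$ for convergence on each resulting class of problems. Three special cases follow, in which no continuity is assumed.

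| Operators | Exact condition, in addition to $\sum\rho_n=\infty$ |
|---|---|
| demicontractive | $\rho_n\to0$ |
| gauge $\min\{1,t^\gamma\}$, $\gamma>0$ | $\sum\rho_n^{2+2/\gamma}<\infty$ |
| all gauges at once | $\sum\rho_n^2<\infty$ |

Each row implies Theorem 1.1. In the second row, assuming Hölder continuity of exponent $\alpha$ permits further stepsizes exactly when $\alpha>1/(1+\gamma)$. Necessity always refers to a whole class of problems in arbitrary Hilbert spaces, and our main counterexample is infinite-dimensional.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\rightharpoonup$ for weak convergence and put $t_+=\max\{t,0\}$.

**Definition 2.1.** A *gauge* is a nondecreasing function $\kappa\colon(0,\infty)\to(0,1]$. We always put $\varphi(t)=t^2\kappa(t)$ and $\varphi(0)=0$. An operator $U\colon H\to H$ is *demicontractive with gauge $\kappa$* if $\operatorname{Fix}(U)\neq\emptyset$ and

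$$\langle u-Uu,u-v\rangle\ge\varphi(\|u-Uu\|)\qquad(u\in H,\ v\in\operatorname{Fix}(U)). \tag{2.4}$$

**Remark 2.1.** The gauge $\kappa\equiv(1-\beta)/2$ gives the demicontractive operators with coefficient $\beta$, and $\kappa\equiv1$ gives the directed operators. Nonconstant gauges give more. For example, $Uu=u-(i+\min\{1,|u|\})u$ on $\mathbb C=\mathbb R^2$ is Lipschitz and has gauge $\frac13\min\{1,t\}$, but it is not demicontractive. Inequalities of type (2.4) have been used before under the name $\phi$-demicontractivity; see [11].

The set $\operatorname{Fix}(U)$ is closed and convex. Indeed, it is the set of all $v$ satisfying (2.4) for every $u$, as the choice $u=v$ shows.

**Definition 2.2.** $I-U$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Uu_n\to0$ imply $Uu=u$.

**Definition 2.3.** A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. Put $\tilde\omega(t)=t+\omega(t)$. A map $U$ is *$\omega$-continuous* if, for some $L$,
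$$\|Uu-Uv\|\le L\tilde\omega(\|u-v\|)\quad\text{for all }u,v.$$

For $\omega(t)=t$ this is Lipschitz continuity. For $\omega(t)=t^\alpha$ it is Hölder continuity at small distances. Every modulus is subadditive and satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

**Lemma 2.1** (Kirszbraun's theorem [6], in its Hilbert space form). *A Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

**Definition 2.4.** Let $\sum\rho_n=\infty$. For a finite set $J$ of indices put
$$\sigma(J)=\sum_{n\in J}\rho_n,\qquad q(J)=\sum_{n\in J}\rho_n^2 .$$
Given $\tau\ge0$, divide $0,1,2,\dots$ into consecutive nonempty blocks, closing each block $J$ as soon as $\sigma(J)\ge\tau$. Call this partition $\mathcal P(\tau)$. For $\lambda>0$, the *excess* is
$$E(\lambda,\tau)=\sum_{J\in\mathcal P(\tau)}\big(q(J)-\lambda\sigma(J)\big)_+ .$$

Every block satisfies $\sigma(J\setminus\{\max J\})\le\tau\le\sigma(J)$. The blocks of $\mathcal P(0)$ are singletons, so $E(\lambda,0)=\sum_n\rho_n(\rho_n-\lambda)_+$.

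From now on, for $j\geq0$ and $s>0$,
$$a_j=2^{-j},\qquad \kappa_j=\kappa(a_j),\qquad \theta(s)=\sup\{t\in(0,1]:\kappa(t)<s\},$$
with $\sup\emptyset=0$. Our two stepsize conditions are
$$\sum_n\rho_n=\infty,\qquad \sum_{j\ge0}a_j^2\,E\Big(\varepsilon\kappa_j,\frac{\omega^{-1}(\varepsilon a_j)}{a_j}\Big)<\infty\quad\text{for all }\varepsilon\in(0,1), \tag{$C_{\kappa,\omega}$}$$
and
$$\sum_n\rho_n=\infty,\qquad \sum_n\rho_n^2\,\theta(\rho_n/\varepsilon)^2<\infty\quad\text{for all }\varepsilon\in(0,1). \tag{$C_\kappa$}$$
For fixed $\varepsilon$ we write $\tau_j=\omega^{-1}(\varepsilon a_j)/a_j$. Convexity of $\omega^{-1}$ gives $\tau_j\le\varepsilon\,\omega^{-1}(1)$.

**Lemma 2.2.** *Let $\sum\rho_n=\infty$.*

(i) *$(C_\kappa)$ holds if and only if $\sum_ja_j^2E(\varepsilon\kappa_j,0)<\infty$ for all $\varepsilon\in(0,1)$.*

(ii) *$(C_\kappa)$ implies $(C_{\kappa,\omega})$, and $(C_{\kappa,\omega})$ implies $\rho_n\to0$.*

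(iii) *$(C_\kappa)$ and $(C_{\kappa,\omega})$ are equivalent if $\{\rho_n\}$ is nonincreasing, or if $\omega^{-1}(t)\le Bt\kappa(t)$ on $(0,1]$ for some $B$.*

*Proof.* Part (i) follows from
$$\tfrac18\rho^2\theta\big(\rho/(2\varepsilon)\big)^2\le\sum_ja_j^2\rho(\rho-\varepsilon\kappa_j)_+\le\tfrac43\rho^2\theta(\rho/\varepsilon)^2 .$$
For the upper bound, note that nonzero terms have $a_j\le\theta(\rho/\varepsilon)$. For the lower bound, if $t=\theta(\rho/(2\varepsilon))>0$, keep only the term with $t/2\le a_j<t$. For this term $\varepsilon\kappa_j<\rho/2$.

Next we claim that
$$E(2\lambda+\tau,0)\le E(\lambda,\tau)\le E(\lambda,0). \tag{2.5}$$
The second inequality is subadditivity of $t\mapsto t_+$. For the first, let $\rho_n>2\lambda+\tau$. Then $n$ is the last index of its block $J$ and $\sigma(J)\le2\rho_n$, so $q(J)-\lambda\sigma(J)\ge\rho_n(\rho_n-2\lambda)$. Distinct such indices lie in distinct blocks, which proves (2.5).

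The first implication in (ii) follows from (i) and (2.5). Under $(C_{\kappa,\omega})$, the term $j=0$ and (2.5) show that $E(\lambda,0)<\infty$ for arbitrarily small $\lambda$. Hence $\rho_n\to0$.

If $\{\rho_n\}$ is nonincreasing, at most one block contains both a step larger than $\lambda$ and a step at most $\lambda$. Its last step is at most $\lambda$, so $E(\lambda,0)\le E(\lambda,\tau)+\rho_0\tau$. If instead $\omega^{-1}(t)\le Bt\kappa(t)$, then $\tau_j\le B\varepsilon\kappa_j$, and (2.5) gives $E((2+B)\varepsilon\kappa_j,0)\le E(\varepsilon\kappa_j,\tau_j)$. In both cases (iii) follows from (i) and (ii). □

## 3. Main results

Fix a gauge $\kappa$ and a modulus $\omega$. We consider the following hypotheses.

- **(HP1)** $H_1,H_2$ are real Hilbert spaces, $A$ is bounded and linear, and $\Omega\ne\emptyset$.
- **(HP2)** $S$ and $T$ are demicontractive with gauge $\kappa$.
- **(HP3)** $I-S$ and $I-T$ are demiclosed at zero.
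- **(HP4)** $S$ and $T$ are $\omega$-continuous.

The residual of Algorithm 1.1 is $r_n=\max\{\|x_n-Sx_n\|,\|(I-T)Ax_n\|\}$.

We begin with sufficiency. The main point is the multiscale estimate leading to (3.8). The treatment of cluster points adapts an argument going back to Bruck [1] (see also [12, Section 6]), and the last step is a quasi-Fejér argument as in [3].

**Proposition 3.1.** *Assume* (HP1)–(HP3). *Suppose that either $(C_\kappa)$ holds, or* (HP4) *and $(C_{\kappa,\omega})$ hold. Then $\sum\rho_n\varphi(r_n)<\infty$, the norm limit $z^*=\lim_n\operatorname{proj}_\Omega x_n$ exists, and $x_n\rightharpoonup z^*$.*

*Proof.* Let $z\in\Omega$ and $M=1+\|A\|$. Then $\|y_n\|\le Mr_n$, and (2.4) gives
$$\langle y_n,x_n-z\rangle=\langle x_n-Sx_n,x_n-z\rangle+\langle(I-T)Ax_n,Ax_n-Az\rangle\ge\varphi(r_n).$$
Consequently
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\rho_n\varphi(r_n)+M^2\rho_n^2r_n^2. \tag{3.6}$$

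First, we choose $\varepsilon\le1/(44M^2)$ and numbers $\tau_j\le D$ such that $\sum_ja_j^2E(\varepsilon\kappa_j,\tau_j)<\infty$ and
$$J\in\mathcal P(\tau_j),\quad \max_{k\in J}r_k>2a_j\quad\Longrightarrow\quad\min_{k\in J}r_k>a_j. \tag{3.7}$$
Under $(C_\kappa)$, take $\tau_j=D=0$ and use Lemma 2.2(i).

In the other case there is $L$ with $|r_k-r_l|\le L\tilde\omega(\|x_k-x_l\|)$ for all $k,l$. Put $D=\omega^{-1}(1)$, require also $LM(D+1)\varepsilon\le\frac12$, and take $\tau_j=\omega^{-1}(\varepsilon a_j)/a_j$. Suppose $r=\max_{k\in J}r_k>2a_j$. For $k,l\in J$ we have $\|x_k-x_l\|\le Mr\tau_j$, so
$$|r_k-r_l|\le L\,\frac{Mr}{a_j}\,\tilde\omega(a_j\tau_j)\le LM(D+1)\varepsilon r\le\frac r2 .$$
This proves (3.7).

Next, we sum the last term of (3.6). Let $n<m$ and $\Delta=\{n,\dots,m-1\}$. Put $\bar\rho_n=\sup_{k\ge n}\rho_k$, which tends to $0$ by Lemma 2.2(ii). Let $E_{j,n}$ be the part of $E(\varepsilon\kappa_j,\tau_j)$ that comes from blocks contained in $[n,\infty)$.

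At most two blocks of $\mathcal P(\tau_j)$ meet $\Delta$ without lying in it, and each of them has $q(J\cap\Delta)\le\bar\rho_n(D+\bar\rho_n)$. For the blocks inside $\Delta$ we use (3.7) and
$$q(J)\le(q(J)-\varepsilon\kappa_j\sigma(J))_++\varepsilon\kappa_j\sigma(J).$$
The result is
$$\sum_{k\in\Delta,\ r_k>2a_j}\rho_k^2\le E_{j,n}+2\bar\rho_n(D+\bar\rho_n)+\varepsilon\kappa_j\sum_{k\in\Delta,\ r_k>a_j}\rho_k .$$
Multiply by $16a_j^2$ and sum over $j$, using
$$r^2\le16\sum_{j:\,2a_j<r}a_j^2\quad(0\le r\le4),\qquad \sum_{j:\,a_j<r}a_j^2\kappa_j\le\tfrac43\varphi(r)\quad(r\geq0).$$
We obtain
$$\sum_{k\in\Delta,\ r_k\le4}\rho_k^2r_k^2\le e_n+22\varepsilon\sum_{k\in\Delta}\rho_k\varphi(r_k),$$
where $e_n=16\sum_ja_j^2\big(E_{j,n}+2\bar\rho_n(D+\bar\rho_n)\big)$. By dominated convergence, $e_n\to0$.

Choose $n_0$ with $2M^2\bar\rho_{n_0}\le\kappa(4)$. If $k\ge n_0$ and $r_k>4$, then $M^2\rho_k^2r_k^2\le\frac12\rho_k\varphi(r_k)$. Summing (3.6) now yields
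$$\|x_m-z\|^2+\sum_{k=n}^{m-1}\rho_k\varphi(r_k)\le\|x_n-z\|^2+M^2e_n \tag{3.8}$$
for all $m>n\ge n_0$ and $z\in\Omega$. Hence $\{x_n\}$ is bounded and $\sum\rho_n\varphi(r_n)<\infty$.

We now show that every weak cluster point $x$ of $\{x_n\}$ lies in $\Omega$. Fix $\delta>0$. Since $\sum\rho_n=\infty$, each $n$ has a first index $n'\ge n$ with $r_{n'}\le\delta$. Then
$$\|x_{n'}-x_n\|\le M\sum_{k=n}^{n'-1}\rho_kr_k\le\frac{M}{\delta\kappa(\delta)}\sum_{k\ge n}\rho_k\varphi(r_k)\longrightarrow0 .$$
Taking $\delta=1/i$ and diagonalizing, we find indices $m_i$ with $x_{m_i}\rightharpoonup x$ and $r_{m_i}\to0$. Since also $Ax_{m_i}\rightharpoonup Ax$, (HP3) gives $x\in\Omega$.

Finally, let $p_n=\operatorname{proj}_\Omega x_n$ and $d_n=\|x_n-p_n\|$. By (3.8) with $z=p_n$,
$$\|p_m-p_n\|^2\le\|x_m-p_n\|^2-d_m^2\le d_n^2-d_m^2+M^2e_n .$$
Thus $\limsup d_n\le\liminf d_n$, and then $\{p_n\}$ is Cauchy. Let $z^*$ be its limit. For a weak cluster point $x$, passing to the limit in $\langle x_n-p_n,x-p_n\rangle\le0$ along a subsequence gives $x=z^*$. □

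Necessity takes two steps. We first extract a sequence of residuals from the failure of $(C_{\kappa,\omega})$, and then build an operator from it.

**Proposition 3.2.** *Suppose that $\sum\rho_n=\infty$ and that $(C_{\kappa,\omega})$ fails. Then there are $b_n\in(0,1]$ and $C\ge1$ such that*

(i) $|b_m-b_n|\le C\,\omega\big(\sum_{k=n}^{m-1}\rho_kb_k\big)$ *for all $n<m$;*

(ii) $\sum_n\rho_n^2b_n^2=\infty$;

(iii) $\sum_{k<n}\rho_k\varphi(b_k)\le C+C\sum_{k<n}\rho_k^2b_k^2$ *for all $n$.*

*Proof.* Fix $\varepsilon$ for which the series in $(C_{\kappa,\omega})$ diverges. Let $\mathcal F$ be the set of pairs $(j,J)$ with $J\in\mathcal P(\tau_j)$ and $q(J)>\varepsilon\kappa_j\sigma(J)$. Then $\sum_{\mathcal F}a_j^2q(J)=\infty$. Put $\Phi(t)=\omega^{-1}(\varepsilon t)$. Since $q(J)\le\sigma(J)^2$, every pair in $\mathcal F$ satisfies
$$\Phi(a_j)=a_j\tau_j\le a_j\sigma(J),\qquad \varepsilon\kappa_j<\sigma(J). \tag{3.9}$$

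For $(j,J)\in\mathcal F$ define $v=v^{j,J}$ by $v_k=a_j$ on $J$ and
$$\begin{aligned}\Phi(v_k)+\rho_kv_k&=\Phi(v_{k+1})&&(k<\min J),\\ \Phi(v_{k+1})&=\big(\Phi(v_k)-\rho_kv_k\big)_+&&(k\ge\max J).\end{aligned}$$
The first recursion runs backwards and the second forwards. They determine $v_k\in[0,a_j]$ uniquely, and $|\Phi(v_{k+1})-\Phi(v_k)|\le\rho_kv_k$ for all $k$. Set $b_k=\sup_{\mathcal F}v_k^{j,J}$. Taking suprema gives
$$|\Phi(b_{k+1})-\Phi(b_k)|\le\rho_kb_k. \tag{3.10}$$
Since $\varepsilon b_k=\omega(\Phi(b_k))$ and $\omega$ is subadditive, (i) holds for any $C\ge1/\varepsilon$.

For each $j$, an index $k$ lies in at most one block $J$ with $(j,J)\in\mathcal F$, and then $a_j\le b_k$. Therefore
$$\sum_{(j,J)\in\mathcal F,\ \max J<n}a_j^2q(J)\le\frac43\sum_{k<n}\rho_k^2b_k^2. \tag{3.11}$$
This proves (ii). By (3.10), a zero term $b_k$ would be followed only by zeros. Hence all $b_k$ are positive.

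To prove (iii), fix $n$. The indices $k<n$ with $\rho_k>\varepsilon\kappa(b_k)$ contribute at most $\varepsilon^{-1}\sum_{k<n}\rho_k^2b_k^2$ to its left side.

Let $h_k$ be the supremum of $v_k^{j,J}$ over the pairs with $\min J\ge n$. For $k<n$, all these sequences obey the same continuous increasing backward recursion. Hence $\Phi(h_k)+\rho_kh_k=\Phi(h_{k+1})$. The indices with $b_k=h_k$ therefore contribute at most $\sum_{k<n}\rho_kh_k\le\Phi(1)$.

For each remaining $k<n$, the supremum $b_k$ is attained by a pair with $\min J<n$. Indeed, there are finitely many such pairs for each $j$, and $v^{j,J}_k\le a_j\to0$. Assign $k$ to one attaining pair. Then
$$\rho_k\varphi(b_k)\le a_j\kappa_j\,\rho_kv_k^{j,J}\quad\text{and}\quad\rho_k\le\varepsilon\kappa_j .$$

Consider first a pair with $\min J<n\le\max J$. There is at most one for each $j$, and it satisfies
$$\sum_{k<n}\rho_kv_k\le\Phi(a_j)+a_j\tau_j\le2\Phi(1).$$
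The indices assigned to such pairs contribute at most $\sum_j2a_j\Phi(1)=4\Phi(1)$.

Now consider a pair with $\max J<n$. We bound the sum of $\rho_kv_k$ over its assigned indices in four parts.

- The indices before $J$ give at most $\Phi(a_j)$, by telescoping.
- The indices in $J$ give at most $a_j\sigma(J)$.
- The indices after $J$ with $v_{k+1}>0$ give at most $\Phi(a_j)$, again by telescoping.
- At most one index after $J$ has $v_k>0=v_{k+1}$. If it is assigned to this pair, it gives at most $\varepsilon\kappa_ja_j$.

By (3.9), the total is at most $4a_j\sigma(J)$. The pair thus contributes at most $4a_j^2\kappa_j\sigma(J)\le4\varepsilon^{-1}a_j^2q(J)$. Adding all contributions and using (3.11), we get (iii) with $C=\max\{7/\varepsilon,5\Phi(1)\}$. □

**Proposition 3.3.** *Suppose that $\sum\rho_n=\infty$ and that $(C_{\kappa,\omega})$ fails. Then there are a problem satisfying* (HP1)–(HP4) *and a point $x_0$ for which $\|x_n\|\to\infty$. One may take $H_1=H_2=L^2(\mathbb R)$, $S=I$, $A$ a multiple of $I$, and $\Omega=\{0\}$.*

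*Proof.* Take $b_n$ and $C$ from Proposition 3.2, and put
$$K=160C,\qquad \ell_n=K\rho_nb_n/8,\qquad s_n=\sum_{k<n}\ell_k,\qquad\psi(b)=\int_0^bt\kappa(t)\,dt .$$
On $[0,1]$, the function $\psi$ is Lipschitz and
$$\varphi(b/2)\le\psi(b)\le\varphi(b)/2\le b/2.$$
Let $w(s)\in L^2(\mathbb R)$ be the function equal to $\sqrt2\sin\pi(\xi-s)$ for $\xi\in[s,s+1]$ and to $0$ elsewhere. It is nonnegative, has norm $1$, and has integral $2\sqrt2/\pi>0.9$. Moreover $\|w(s)-w(s')\|\le\pi\min\{1,|s-s'|\}$. Write $w_n=w(s_n)$.

*Step 1: the orbit.* Let $u_0=(2500+KC)^{1/2}w(-1)$ and
$$u_{n+1}=u_n+\ell_n(w_n-\zeta_nu_n),\qquad \zeta_n=\frac{\langle w_n,u_n\rangle+8\psi(b_n)/b_n}{\|u_n\|^2}. \tag{3.12}$$
We prove by induction that
$$\|u_n\|^2\ge2500+KC\sum_{k<n}\rho_k^2b_k^2, \tag{3.13}$$
$$0\le u_n(\xi)\le\sqrt2\,(s_n+1-\xi)_+\qquad(\xi\ge s_n). \tag{3.14}$$
Both hold for $n=0$. Whenever they hold for an index $n$, they imply
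$$0\le\langle u_n,w(s)\rangle\le1\quad(s\ge s_n),\qquad 0\le\zeta_n\|u_n\|\le\tfrac1{10}. \tag{3.15}$$
Assume that they hold up to $n$. For $k\le n$,
$$\begin{aligned}\|u_{k+1}\|^2&=\|u_k\|^2-2K\rho_k\psi(b_k)+\ell_k^2\|w_k-\zeta_ku_k\|^2\\&\ge\|u_k\|^2-K\rho_k\varphi(b_k)+2KC\rho_k^2b_k^2,\end{aligned}$$
because $0.81K^2/64\ge K^2/80=2KC$. Summation and Proposition 3.2(iii) give (3.13) for $n+1$.

Let $\xi\ge s_{n+1}$. If $\xi\ge s_n+1$, then $u_n(\xi)=w_n(\xi)=0$, so $u_{n+1}(\xi)=0$. Otherwise $\ell_n<1$, so $0\le1-\ell_n\zeta_n\le1$ and
$$0\le u_{n+1}(\xi)\le u_n(\xi)+\sqrt2\,\ell_n\le\sqrt2\,(s_{n+1}+1-\xi).$$
This completes the induction. By Proposition 3.2(ii), $\|u_n\|\to\infty$.

*Step 2: separation.* We claim that
$$\|u_m-u_n\|\ge\tfrac14\min\{1,s_m-s_n\}\qquad(n<m). \tag{3.16}$$
For $l<m$, (3.12) and (3.15) give
$$\Big\|u_m-u_l-\sum_{k=l}^{m-1}\ell_kw_k\Big\|\le\frac{s_m-s_l}{10}. \tag{3.17}$$
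Let $\chi_l$ be the indicator of $[s_l,s_l+5]$, so that $\|\chi_l\|=\sqrt5$. If $s_m-s_l\le4$, this interval contains the supports of $w_l,\dots,w_{m-1}$, and hence
$$\langle u_m-u_l,\chi_l\rangle\ge\Big(0.9-\frac{\sqrt5}{10}\Big)(s_m-s_l)\ge\frac23(s_m-s_l). \tag{3.18}$$
With $l=n$, this proves (3.16) when $s_m-s_n\le4$.

Suppose $s_m-s_n>4$. Let $l$ be the largest index with $s_m-s_l\ge1$. Then $n\le l<m$ and $s_m-s_l<\ell_l+1$.

If $\ell_l\le2$, then $s_l>s_n+1$. By (3.14), $\langle u_n,\chi_l\rangle=0\le\langle u_l,\chi_l\rangle$. So (3.18) gives $\langle u_m-u_n,\chi_l\rangle\ge\frac23$.

If $\ell_l>2$, then (3.15) and (3.17) give $\langle u_m,w_l\rangle\ge\ell_l-(\ell_l+1)/10>1.7$, whereas $\langle u_n,w_l\rangle\le1$. In both cases (3.16) follows.

*Step 3: the operator.* By (3.16), the map $u_n\mapsto w_n$ is Lipschitz. Extend it by Lemma 2.1 and compose with the projection $N(u)=u/\max\{1,\|u\|\}$ onto the unit ball. This gives a Lipschitz map $W$ with $\|W(u)\|\le1$ and $W(u_n)=w_n$.

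Since $\rho_kb_k\le\ell_k$ and $b_k\in(0,1]$, Proposition 3.2(i) and (3.16) give
$$|b_m-b_n|\le L\omega(\|u_m-u_n\|),\qquad L=4\max\{C,1/\omega(1)\}.$$
Following McShane [9], put
$$b(u)=\sup_n\big(b_n-L\omega(\|u-u_n\|)\big)_+ .$$
This function is $\omega$-continuous, takes values in $[0,1]$, and satisfies $b(u_n)=b_n$. It vanishes for $\|u\|\le4$, because $\|u_n\|\geq50$.

Let $\eta(u)=\min\{1,\inf_n\|u-u_n\|\}$. Define $T=I-G$ with $G=G_0+G_1$, where
$$G_0u=\frac{b(u)}8\Big(\langle W(u),N(u)\rangle N(u)-W(u)\Big)+\frac{\psi(b(u))}{\max\{1,\|u\|\}}N(u),\qquad G_1u=\frac{\eta(u)}4N(u).$$
All factors are bounded and $\omega$-continuous, so $T$ is $\omega$-continuous. We have $G0=0$ and
$$\langle Gu,u\rangle=\psi(b(u))+\tfrac14\eta(u)\min\{\|u\|,\|u\|^2\}. \tag{3.19}$$
Since $\|u_n\|\to\infty$, the function $\eta$ vanishes only at the points $u_n$, where $b>0$. Thus $\operatorname{Fix}(T)=\{0\}$.

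Next, $\|G_0u\|\le b(u)/8+\psi(b(u))/4\le b(u)/4$, and $G_1u=cu$ for some $c\in[0,\frac14]$. Hence $\|Gu\|\le\max\{b(u)/2,2\|G_1u\|\}$, and
$$\varphi(\|Gu\|)\le\varphi(b(u)/2)+4\|G_1u\|^2\le\psi(b(u))+\langle G_1u,u\rangle=\langle Gu,u\rangle .$$
So $T$ is demicontractive with gauge $\kappa$.

To check demiclosedness, let $z_i\rightharpoonup z$ and $Gz_i\to0$. By (3.19), along a subsequence either $z_i\to0$ or $\eta(z_i)\to0$. A bounded set contains only finitely many $u_n$, so in both cases a subsequence of $\{z_i\}$ converges in norm. Its limit is $z$, and continuity gives $Gz=0$.

Finally, $Gu_n=\frac{b_n}8(\zeta_nu_n-w_n)$, so (3.12) reads $u_{n+1}=u_n-K\rho_nGu_n$. Take $S=I$, $A=\sqrt K\,I$ and $x_0=u_0/\sqrt K$. Then Algorithm 1.1 generates $x_n=u_n/\sqrt K$. □

We can now state the main theorem. We call $\{\rho_n\}$ *admissible* for a class of problems if Algorithm 1.1 converges weakly to a solution for every problem in the class and every $x_0$.

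**Theorem 3.1.** *Let $\kappa$ be a gauge, $\omega$ a modulus, and $\{\rho_n\}$ a sequence of positive numbers.*

(i) *$\{\rho_n\}$ is admissible for the class* (HP1)–(HP4) *if and only if $(C_{\kappa,\omega})$ holds.*

(ii) *$\{\rho_n\}$ is admissible for the class* (HP1)–(HP3) *if and only if $(C_\kappa)$ holds.*

*When the respective condition holds, the weak limit is $\lim_n\operatorname{proj}_\Omega x_n$. When it fails and $\sum\rho_n=\infty$, some problem in the class has an orbit with $\|x_n\|\to\infty$.*

*Proof.* Sufficiency and the formula for the limit are Proposition 3.1.

If $\sum\rho_n<\infty$, take $H_1=H_2=\mathbb R$, $S=I$, $T=0$ and $A=aI$, where $0<a^2\sum\rho_n\le\frac12$. Then (HP1)–(HP4) hold and $\Omega=\{0\}$. However, $x_0=1$ gives $x_n=\prod_{k<n}(1-a^2\rho_k)\ge\frac12$.

Now let $\sum\rho_n=\infty$. Proposition 3.3 completes (i). For (ii), choose the modulus with $\omega^{-1}(t)=\int_0^t\kappa(s)\,ds\le t\kappa(t)$. If $(C_\kappa)$ fails, then $(C_{\kappa,\omega})$ fails by Lemma 2.2(iii), and Proposition 3.3 applies again. □

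In the corollaries, (HP1) and (HP3) are always understood. The first removes both the Lipschitz condition and square summability from Theorem 1.1. In particular, Wang's theorem extends to directed operators without any continuity.

**Corollary 3.1.** *A sequence $\{\rho_n\}$ is admissible for demicontractive operators if and only if $\rho_n\to0$ and $\sum\rho_n=\infty$. These conditions are necessary even for Lipschitz directed operators.*

*Proof.* For a constant gauge, $\theta$ vanishes near $0$, so the two conditions imply $(C_\kappa)$. For necessity, apply Theorem 3.1(i) with $\kappa\equiv1$ and $\omega(t)=t$, together with Lemma 2.2(ii). □

The next corollary identifies the role of the classical condition (1.3).

**Corollary 3.2.** *Condition* (1.3) *makes $\{\rho_n\}$ admissible for every gauge, without continuity. Conversely, if for every gauge $\{\rho_n\}$ is admissible for the Lipschitz operators with that gauge, then* (1.3) *holds.*

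*Proof.* Since $\theta\le1$, (1.3) implies $(C_\kappa)$. Conversely, admissibility requires $\sum\rho_n=\infty$. Suppose that $\sum\rho_n^2=\infty$. By monotone convergence, $E(\lambda,\frac12)\to\infty$ as $\lambda\downarrow0$. Choose $1\ge\kappa_0\ge\kappa_1\ge\dots>0$ with $E(\kappa_j/2,\frac12)\ge4^j$, and a gauge with $\kappa(a_j)=\kappa_j$. For $\omega(t)=t$, condition $(C_{\kappa,\omega})$ fails at $\varepsilon=\frac12$. □

**Corollary 3.3.** *Let $\kappa(t)=c\min\{1,t^\gamma\}$, where $0<c\le1$ and $\gamma>0$. Without continuity, $\{\rho_n\}$ is admissible if and only if*
$$\sum_n\rho_n=\infty\quad\text{and}\quad\sum_n\rho_n^{2+2/\gamma}<\infty. \tag{3.20}$$
*Under* (HP4) *with $\omega(t)=t^\alpha$, $0<\alpha\le1$, condition* (3.20) *remains necessary if $\alpha\le1/(1+\gamma)$ or if $\{\rho_n\}$ is nonincreasing.*

*Proof.* Here $\theta(s)=\min\{1,(s/c)^{1/\gamma}\}$. Apply Theorem 3.1 and Lemma 2.2(iii). □

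Above the threshold $1/(1+\gamma)$, every gain in Hölder continuity admits new stepsizes.

**Example 3.1.** Let $\kappa(t)=\min\{1,t^\gamma\}$ and $\omega(t)=t^\alpha$, with $\delta=1/\alpha-1\in[0,\gamma]$. Given $c_k\in(0,1]$, form $\{\rho_n\}$ by listing $c_0,c_1,\dots$ and inserting after each $c_k$ finitely many steps with sum $1$, each at most $2^{-k}c_k$. We claim that this sequence is admissible for (HP1)–(HP4) if and only if
$$\sum_kc_k^{\,2+4/(\gamma+\delta)}<\infty .$$

The squares of the inserted steps sum to at most $2$. Since $\tau_j=\varepsilon^{1/\alpha}a_j^\delta<1$, no block contains two of the $c_k$. The block containing $c_k$ satisfies $\tau_j\le\sigma(J)\le\tau_j+c_k$. Thus, with $\lambda=\varepsilon a_j^\gamma$,
$$\sum_k\big(c_k^2-\lambda(\tau_j+c_k)\big)_+\le E(\lambda,\tau_j)\le2+\sum_k\big(c_k^2-\lambda\tau_j\big)_+ .$$
Put $t_k=c_k^{2/(\gamma+\delta)}$. The $k$th term on the right vanishes unless $a_j\le B_\varepsilon t_k$, with $B_\varepsilon$ independent of $j$ and $k$. Multiplying by $a_j^2$ and summing proves sufficiency.

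For necessity take $\varepsilon=\frac14$ and $t_k/2<a_j\le t_k$. Then $a_j^\gamma\le c_k$ and $a_j^\gamma\tau_j\le c_k^2$, so the $k$th term on the left is at least $c_k^2/2$. The series in $(C_{\kappa,\omega})$ is therefore at least $\frac18\sum_kc_k^2t_k^2$. This proves the claim. In particular, the admissible set increases strictly with $\alpha\in[1/(1+\gamma),1]$.

We end with split convex minimization, where necessity needs a separate construction. The exponent $2/(1-\nu)$ below also occurs in the stability bounds of Lei and Ying [8] for gradient steps.

**Corollary 3.4.** *Let $0<\nu<1$. Consider all consistent problems with $S=I-\nabla f$ and $T=I-\nabla g$, where $f,g$ are convex and differentiable with $\nu$-Hölder gradients. The condition*
$$\sum_n\rho_n=\infty\quad\text{and}\quad\sum_n\rho_n^{2/(1-\nu)}<\infty$$
*is sufficient for admissibility. For nonincreasing $\{\rho_n\}$ it is also necessary.*

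*Proof.* Let $L>0$ be a Hölder constant of $\nabla f$. Minimize the right side of
$$f(v)\le f(u)+\langle\nabla f(u),v-u\rangle+\tfrac{L}{1+\nu}\|v-u\|^{1+\nu}$$
over $v$. For every minimizer $z$ of $f$ we get
$$\langle\nabla f(u),u-z\rangle\ge f(u)-f(z)\ge\tfrac{\nu}{1+\nu}L^{-1/\nu}\|\nabla f(u)\|^{1+1/\nu}.$$
The first inequality and weak lower semicontinuity show that $\nabla f$ is demiclosed at zero. The same holds for $g$. Sufficiency follows from Corollary 3.3 with $\gamma=1/\nu-1$.

For necessity take $f=0$. If $\sum\rho_n<\infty$, take $A=I$ and $g(u)=|u|^{1+\nu}/(1+\nu)$ on $\mathbb R$. Any $x_0>0$ with $x_0^\nu\sum\rho_n\le x_0/2$ gives $x_0/2\le x_n\le x_0$ for all $n$, whereas $\Omega=\{0\}$.

Now let $d_n=\rho_n^{1/(1-\nu)}$ be nonincreasing, with $\sum d_n^2=\infty$. Let $\{e_n\}$ be the standard basis of $\ell^2$ and put $c_n=d_{n+1}/(3d_n)\le\frac13$. Starting from $v_0=e_0$ and $p_0=0$, define
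$$v_{n+1}=-c_nv_n+\sqrt{1-c_n^2}\,e_{n+1},\qquad p_{n+1}=p_n-3d_nv_n-d_{n+1}v_{n+1}.$$
The $v_n$ are unit vectors, and $|\langle v_k,v_n\rangle|\le3^{n-k}$ for $k\ge n$. Since $p_m\in\operatorname{span}\{e_0,\dots,e_m\}$ and $3d_mc_m=d_{m+1}$, induction on $m$ gives $\langle p_m,v_n\rangle=0$ for $n\ge m$. For $n<m$,
$$\langle p_m,v_n\rangle=-3\sum_{k=n}^{m-1}d_k(1-c_k^2)\langle v_k,v_n\rangle\le-3d_n\Big(\frac89-\frac12\Big)<0 .$$
Hence every $p_n$ lies in the closed convex cone
$$Q=\{u:\langle u,v_k\rangle\le0\text{ for all }k\},$$
and $p_n$ is the projection of $u_n=p_n+d_nv_n$ onto $Q$.

Let $g=\operatorname{dist}(\cdot,Q)^{1+\nu}/(1+\nu)$. This function is convex. Its gradient is the nonexpansive map $I-\operatorname{proj}_Q$ followed by the $\nu$-Hölder map $v\mapsto\|v\|^{\nu-1}v$. We have
$$u_{n+1}=u_n-4d_nv_n=u_n-4\rho_n\nabla g(u_n),\qquad\|u_{n+1}\|^2=\|u_n\|^2+8d_n^2 .$$
With $A=2I$ and $x_0=u_0/2$, Algorithm 1.1 generates the unbounded sequence $x_n=u_n/2$. □
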